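\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Jac}{Jac}

\title{A sharp observation-interval threshold for uniform error bounds of the ensemble transform Kalman filter over Lipschitz dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ensemble transform Kalman filter (ETKF) is usually stabilized by multiplying the ensemble deviations by an inflation factor $\alpha$.
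We ask when this gives a uniform-in-time error bound for all vector fields on $\R^m$, $m\ge2$, with Lipschitz constant $\beta$, if the full state is observed at intervals $h$ with Gaussian noise of covariance $\gamma^2I$.
The threshold is $\beta h=\arcsin(1/\sqrt m)$.
Below it, a large $\alpha$ gives a mean squared error $O(\gamma^2)$ after a transient, for every ensemble size $N>m$, provided that the first prediction covariance is at least a fixed multiple of $\gamma^2I$.
Above it, no such bound holds when $N$ is large.
One smooth dissipative field and one isotropic initial ensemble defeat every $\alpha$.
For Gaussian initial ensembles and any fixed $\alpha>1$, fields depending on $\alpha$ and $\gamma$ produce an error of order one at a late time, with probability bounded below as $\gamma\to0$.
A weaker bound holds for every $h$: if the initial ensemble has a density and $\alpha\ge\sqrt m$, the long-run fraction of inaccurate steps is at most $(2m\beta h+2)/\log\alpha+m(m+3)/N$.
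Such a bound needs an inflation exponential in $m$. For $\beta h\ge5$, $\alpha<e^{m(\beta h-4)}$ and large $N$, the filter can miss the true state forever from an open set of initial ensembles.
\end{abstract}

\section{Introduction}
Sequential data assimilation reconstructs the state of a dynamical system from noisy measurements by alternating two operations.
A prediction step transports the current estimate with the model, and an analysis step corrects it with the newest observation.
In the ensemble Kalman filter (EnKF) \cite{Evensen}, the correction is computed from the covariance of $N$ model trajectories.
The ensemble transform Kalman filter (ETKF) \cite{Bishop,Hunt} carries it out by a deterministic linear transformation of these trajectories.
No correction is made in a direction in which the ensemble has no spread.
For this reason the covariance is inflated, either by adding a positive matrix or by multiplying the deviations by a factor $\alpha\ge1$.

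Most long-time accuracy results for nonlinear dynamics use an additive source of spread.
Kelly, Law and Stuart \cite{KLS} treat the fully observed EnKF with perturbed observations and additive inflation.
Partial observations are treated in \cite{SW,Takeda}, again with additive inflation.
For the ensemble Kalman--Bucy filter with a Lipschitz drift, de Wiljes, Reich and Stannat \cite{dWRS} obtain a lower bound on the covariance from a nondegenerate model diffusion.
Other results require more structure, such as hyperbolic dynamics \cite{GH} or linear dynamics \cite{CSW}.
The ensemble size needed for chaotic models is studied numerically in \cite{TM}.

The closest work to ours is that of Takeda and Sakajo \cite{TS}, who consider the fully observed ETKF with multiplicative inflation alone.
Theorem~3 of that paper (we refer to the version of February 2024) concerns a vector field on $\R^m$ with Lipschitz constant $\beta$ on an invariant ball, and an ensemble that starts with full rank and stays in the ball.
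It states that a sufficiently large $\alpha$ keeps the prediction covariance uniformly positive and gives a uniform error bound, of order $\gamma^2$ for small noise variance $\gamma^2$.
The observation interval $h$ is unrestricted.
In the proof, an inequality $d\lambda/dt\ge-a$ for the smallest eigenvalue of the covariance is integrated to $\lambda(h)\ge e^{-ah}\lambda(0)$, which does not follow from it.
The difficulty is a real one: a nonlinear flow can carry a full-rank ensemble into a hyperplane, and multiplicative inflation cannot undo this.

We determine the range of $h$ in which a bound of this kind is available, apart from its endpoint.
Put
\[
\theta_m=\arcsin(1/\sqrt m),\qquad m\ge2 .
\]
With Gaussian noise, the ensemble leaves any given ball with positive probability once the gain is nonzero.
We therefore drop the confinement hypothesis of \cite{TS} and take the field to be globally Lipschitz.
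Our results are as follows.
\begin{itemize}
\item If $\beta h<\theta_m$ and the first prediction covariance is at least a fixed multiple of $\gamma^2I$, the uniform bound holds, with an inflation independent of $N$ and $\gamma$ (Theorem~\ref{thm:below}).
\item If $\beta h>\theta_m$ and $N$ is large, there are a smooth dissipative field and an initial ensemble with identity covariance for which the error stays of order one forever with probability at least $1/2$, for every $\alpha\ge1$ and $\gamma\le1$ (Theorem~\ref{thm:above}).
\item Random initialization does not move the threshold. If $\beta h>\theta_m$, $\alpha>1$ and $N$ is large, a field depending on $\alpha$ and $\gamma$ makes the filter with independent Gaussian initial members commit an error of order one at a late time, with probability bounded below as $\gamma\to0$ (Theorem~\ref{thm:gauss}).
\item For every $h$, if the initial ensemble has a density and $\alpha\ge\sqrt m$, the long-run fraction of inaccurate steps is at most $(2m\beta h+2)/\log\alpha+m(m+3)/N$ (Theorem~\ref{thm:density}). For $\beta h\ge5$, the value of $\log\alpha$ needed to make most steps accurate, for all fields and all large $N$, is of exact order $m\beta h$ (Theorem~\ref{thm:trap} and Corollary~\ref{cor}).
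\end{itemize}

The nearest earlier counterexample that we know is due to Kelly, Majda and Tong \cite{KMT}.
They combine a discontinuous map, which rotates the state and locks it to a grid, with a non-normal observation operator, and prove that the ensemble blows up.
We borrow from them the idea of holding the ensemble on a grid.
Here the observation operator is the identity, the dynamics is a smooth flow, and the failure is a loss of spread.

Section~\ref{sec:setup} fixes the setting and the algorithm.
Section~\ref{sec:results} contains the five theorems, and Section~\ref{sec:discussion} discusses their scope.
An extension lemma is proved in the appendix.

\section{Filtering problem and algorithm}\label{sec:setup}
\subsection{Notations}
Throughout, $m\ge2$ and $N\ge m+1$.
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $X^*$ for the transpose.
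The closed ball of radius $\rho$ about the origin is $B(\rho)$.
We fix a smooth function $\chi:\R^m\to[0,1]$ that equals $1$ on $B(1/2)$ and is supported in $B(1)$.

Let $w_1,\dots,w_m$ be the standard basis of $\R^m$, and put $w=w_m$ and $P=I-ww^*$.
We call $z=z(x)=w^*x$ the \emph{height} of $x$, and we write $x_1=w_1^*x$.
An ensemble $V=[v^{(n)}]_{n=1}^N$ has the mean, deviation and covariance
\[
\ol v=\frac1N\sum_{n=1}^Nv^{(n)},\qquad X=\frac{1}{\sqrt{N-1}}\,[v^{(n)}-\ol v]_{n=1}^N\in\R^{m\times N},\qquad C=XX^* .
\]
It is \emph{flat} if all its members have the same height, that is, if $w^*X=0$.

\subsection{State space model}
Let $\Psi$ be the time-$h$ map of $du/dt=F(u)$.
The true state is $u_j=\Psi(u_{j-1})$, where $u_0\in\R^m$ is deterministic.
The following assumptions are in force in all statements, and all our examples satisfy them.

\begin{assumption}\label{as:lip}
$|F(u)-F(v)|\le\beta|u-v|$ for all $u,v\in\R^m$.
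\end{assumption}

\begin{assumption}\label{as:obs}
The observations are $y_j=u_j+\xi_j$, where the $\xi_j\sim\mathcal N(0,\gamma^2I)$, $j\ge1$, are independent of each other and of the initial ensemble.
\end{assumption}

We put $\tau=\beta h$.
In the proofs we rescale time so that $h=1$ and $\beta=\tau$.
By the strong law of large numbers, there is $R_m$, depending only on $m$, such that
\begin{equation}\label{eq:lln}
\Prob\Big(\sum_{i\le j}|\xi_i|\le R_m\gamma j\ \text{ for all }j\Big)\ge\frac34 .
\end{equation}

\subsection{The ensemble transform Kalman filter}
\begin{definition}
Given $\alpha\ge1$ and $V_0$, the ETKF repeats the following steps for $j\ge1$.
\begin{enumerate}
\item[(I)] (Prediction) Set $\wh V_j=[\Psi(v_{j-1}^{(n)})]_{n=1}^N$, with mean $\ol{\wh v}_j$, deviation $\wh X_j$ and covariance $\wh C_j$.
\item[(II)] (Analysis) Put $A_j=\alpha(I+\alpha^2\gamma^{-2}\wh C_j)^{-1/2}$ and $K_j=I-\alpha^{-2}A_j^2$. The ensemble $V_j$ is given by
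\[
\ol v_j=\ol{\wh v}_j+K_j(y_j-\ol{\wh v}_j),\qquad X_j=A_j\wh X_j .
\]
\end{enumerate}
\end{definition}

The singular value decomposition gives
\begin{equation}\label{eq:right}
X_j=\alpha\wh X_j(I_N+\alpha^2\gamma^{-2}\wh X_j^*\wh X_j)^{-1/2},
\end{equation}
so this is the filter with the symmetric transform studied in \cite{TS}.
The matrices $X_j$ and $K_j$ do not depend on $\xi_j$.
With $e_j=\ol v_j-u_j$ and $\wh e_j=\ol{\wh v}_j-u_j$, we have
\begin{equation}\label{eq:basic}
e_j=(I-K_j)\wh e_j+K_j\xi_j,\qquad 0\preceq K_j\preceq I,\qquad C_j=\gamma^2K_j .
\end{equation}
In particular, for $j\ge1$ every member of $V_j$ is within $\gamma\sqrt N$ of $\ol v_j$.

Rescaling space does not change Lipschitz constants.
For $\alpha>1$ we may therefore use \emph{normalized units}, in which
\begin{equation}\label{eq:units}
a=\alpha^{-2},\qquad \gamma^2=\frac1{1-a},\qquad A_j=\big(aI+(1-a)\wh C_j\big)^{-1/2},\qquad K_j=(1-a)C_j .
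\end{equation}
In these units the analysis keeps the singular vectors of $\wh X_j$ and replaces each singular value $s$ by $f(s)=s/\sqrt{a+(1-a)s^2}$.
Note that
\begin{equation}\label{eq:f}
f(1)=1,\qquad f'(1)=a,\qquad f(s)\ge\min\{s,1\},\qquad 0<f'(s)\le a\max\{1,s^{-3}\}.
\end{equation}

For $X\ne0$ with $m$-th singular value $s_{\min}(X)$, define
\[
\vartheta(X)=\arcsin\big(s_{\min}(X)/|X|\big)\in[0,\theta_m].
\]
The value $\theta_m$ is attained exactly when $XX^*$ is a multiple of $I$.

\begin{lemma}\label{lem:pred}
We have $|\wh e_j|^2\le e^{2\tau}(|e_{j-1}|^2+\Tr C_{j-1})$ and $e^{-\tau}|X_{j-1}|\le|\wh X_j|\le e^\tau|X_{j-1}|$.
If $X_{j-1}\ne0$, then $\vartheta(\wh X_j)\ge\vartheta(X_{j-1})-\tau$.
\end{lemma}
\begin{proof}
The map $\Psi$ is $e^\tau$-Lipschitz, so $|\wh e_j|^2\le e^{2\tau}N^{-1}\sum_n|v^{(n)}_{j-1}-u_{j-1}|^2$.
This gives the first inequality.
Let $X(t)$ be the deviation along the flow.
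Applying the identity
\[
|X|^2=\frac1{2N(N-1)}\sum_{n,k}|v^{(n)}-v^{(k)}|^2
\]
to the positions and to the velocities, we get $|\dot X|\le\tau|X|$.
This proves the second assertion, and it shows that $X/|X|$ moves on the unit sphere with speed at most $\tau$.
The matrices of rank less than $m$ form a closed cone, and the distance from $X$ to this cone is $s_{\min}(X)$.
Hence $\vartheta(X)$ is the spherical distance from $X/|X|$ to the cone, and it changes by at most $\tau$.
\end{proof}

\section{Upper and lower bounds for the filtering error}\label{sec:results}
\subsection{Accuracy below the threshold}
A strong inflation returns $\vartheta$ almost to $\theta_m$ at every analysis step.
If the prediction cannot use up this angle, the covariance stays positive.

\begin{thm}\label{thm:below}
Let $\tau<\theta_m$ and $\lambda>0$.
There are $\mu>0$ and $\alpha_0\ge1$, depending only on $m,\tau,\lambda$, with the following property.
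If $\alpha\ge\alpha_0$ and $\wh C_1\succeq\lambda\gamma^2I$ almost surely, then for all $j\ge1$ we have $\wh C_j\succeq\mu\gamma^2I$ and
\[
\E|e_j|^2\le2^{-j}\,\E\big[|e_0|^2+\Tr C_0\big]+3m\gamma^2 .
\]
\end{thm}
\begin{proof}
Put
\[
s=\sqrt m\,\sin\frac{\theta_m+\tau}2<1,\qquad \mu=\min\Big\{\lambda,\ e^{-2\tau}ms^2\sin^2\frac{\theta_m-\tau}2\Big\},
\]
and choose $\alpha_0$ with $1+\alpha_0^2\mu\ge\max\{(1-s^2)^{-1},\sqrt2e^\tau\}$.
Suppose that $\wh C_j\succeq\mu\gamma^2I$.
Then $s^2\gamma^2I\preceq C_j\preceq\gamma^2I$, so $\vartheta(X_j)\ge(\theta_m+\tau)/2$ and $|X_j|^2\ge ms^2\gamma^2$.
Lemma~\ref{lem:pred} gives $\wh C_{j+1}\succeq\mu\gamma^2I$, and the first assertion follows by induction.

It follows that $\|I-K_j\|^2\le e^{-2\tau}/2$.
Let $b_j=\E[|e_j|^2+\Tr C_j]$.
Since $\xi_j$ is centered and independent of $(K_j,\wh e_j)$, \eqref{eq:basic} and Lemma~\ref{lem:pred} give $\E|e_j|^2\le b_{j-1}/2+m\gamma^2$.
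Thus $b_j\le b_{j-1}/2+2m\gamma^2$, and so $b_j\le2^{-j}b_0+4m\gamma^2$.
Substituting this bound for $b_{j-1}$ completes the proof.
\end{proof}

\begin{remark}\label{rem:iso}
If $C_0=I$ and $\gamma\le1$, Lemma~\ref{lem:pred} shows that the hypothesis on $\wh C_1$ holds with $\lambda=e^{-2\tau}m\sin^2(\theta_m-\tau)$.
\end{remark}

\subsection{Collapse above the threshold}
We now show that the estimate for $\vartheta$ in Lemma~\ref{lem:pred} is asymptotically attained.
Define $\phi\in(0,\pi/2)$ and $d,\ell,\tau_N>0$ by
\[
\tan^2\phi=\frac N{(m-1)(N-m)},\qquad d^2=\frac{N(N-1)}{m(N-m)},\qquad \ell=\frac d{\sin\phi},\qquad \tau_N=\phi\max\{1,\tan^2\phi\}.
\]
Then $\tau_N\downarrow\theta_m$ as $N\to\infty$.
Moreover, $\tau_N\le\pi$ for every $N\ge m+1$, and $\tau_N\le\sqrt{2/(m-1)}$ if $m\ge3$ and $N\ge2m$.

Let $b_1,\dots,b_m$ be unit vectors forming a regular simplex in $w^\perp$, so that $\sum b_i=0$ and $\sum b_ib_i^*=\frac m{m-1}P$.
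Define $U=[p^{(n)}]_{n=1}^N$ by
\[
p^{(n)}=\ell(\cos\phi\,b_n+\sin\phi\,w)\quad(n\le m),\qquad p^{(n)}=0\quad(n>m).
\]
Its heights take the two values $0$ and $d$, and its covariance is
\[
\frac{\ell^2}{N-1}\Big(\frac{m\cos^2\phi}{m-1}P+\frac{m(N-m)\sin^2\phi}Nww^*\Big)=I .
\]
The ensemble resembles an umbrella with $m$ ribs, and the next lemma opens it until it is flat.

\begin{lemma}\label{lem:umbrella}
Let $\tau>\tau_N$.
There are a smooth, compactly supported, $\tau$-Lipschitz field $G$ and $r>0$ such that the time-one map of $G$ has the following properties.
\begin{enumerate}
\item[(i)] The image of $U$ has mean $0$ and covariance $P/\cos^2\phi$.
\item[(ii)] If $|v^{(n)}-p^{(n)}|\le r$ for all $n$, and $z(v^{(n)}-p^{(n)})$ does not depend on $n$, then the image of $V$ is flat.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ consist of the origin and the $m$ disjoint arcs $\{\ell(\cos t\,b_i+\sin t\,w):0\le t\le\phi\}$.
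Put $c(z)=\sqrt{\ell^2-z^2}$.
Near the $i$-th arc, define
\[
G_0(x)=\phi\Big(2z-\frac{z\,b_i^*x}{c(z)}\Big)b_i-\phi\,c(z)\,w .
\]
On the arc this equals $\phi(zb_i-c(z)w)$, so $p^{(i)}$ travels along the arc and reaches $\ell b_i$ at time one.
The height obeys the closed equation $\dot z=-\phi c(z)$.
A point near $p^{(i)}$ with height $d+s$ therefore ends at the height
\[
\psi(s)=\ell\sin\big(\arcsin((d+s)/\ell)-\phi\big).
\]
The function $\psi$ is analytic near $0$, with $\psi(0)=0$ and $\psi'(0)=1/\cos\phi>1$.
By Koenigs' theorem \cite[Theorem~8.2]{Milnor}, there is a unique analytic germ $k$ with $k(0)=0$, $k'(0)=1$ and $k\circ\psi=\psi'(0)k$. It is real by uniqueness.
Near the origin, define
\[
G_0(x)=\log(1/\cos\phi)\,\frac{k(z)}{k'(z)}\,w .
\]
Its time-one map fixes $0$ and sends the height $s$ to $\psi(s)$.
Hence (i) and (ii) hold, with a small $r$, for any smooth field that agrees with $G_0$ near $S$.

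By Lemma~\ref{lem:ext}, it remains to check that $\|DG_0\|\le\tau_N$ on $S$ and that $G_0|_S$ is $\tau_N$-Lipschitz.
At the origin, $\|DG_0\|=\log(1/\cos\phi)\le\phi\tan\phi\le\tau_N$.
At the point of the $i$-th arc with angle $t$, the derivative vanishes on $\{b_i,w\}^\perp$, and in the basis $(b_i,w)$ it is
\[
\phi\begin{pmatrix}-\tan t&1-\tan^2t\\0&\tan t\end{pmatrix}.
\]
The singular values of this matrix are $\phi$ and $\phi\tan^2t$.
Finally, take $x=cb_i+zw$ and $x'=c'b_{i'}+z'w$ in $S$, where the origin corresponds to $c=z=0$.
With $\nu=2(1-b_i^*b_{i'})\ge0$,
\begin{align*}
|x-x'|^2&=(c-c')^2+(z-z')^2+\nu cc',\\
\phi^{-2}|G_0(x)-G_0(x')|^2&=(c-c')^2+(z-z')^2+\nu zz'.
\end{align*}
Since $zz'\le cc'\tan^2\phi$, the Lipschitz bound follows.
\end{proof}

The next theorem should be compared with Remark~\ref{rem:iso}.

\begin{thm}\label{thm:above}
Let $\tau>\tau_N$; this holds for all large $N$ if $\tau>\theta_m$.
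There are a smooth field $F$ with a forward invariant absorbing ball, an equilibrium $u_0$, and an ensemble $V_0$ in this ball with $C_0=I$, such that $\wh C_1$ is singular and
\[
\Prob\big(\det\wh C_j=0\text{ and }|e_j|\ge1\text{ for all }j\ge1\big)\ge1-\gamma/2
\]
for every $\alpha\ge1$ and every $\gamma\in(0,1]$.
\end{thm}
\begin{proof}
Take a smooth $g:\R\to\R$ with $g(0)=0$, $g=1$ on $[1,2]$, and $g(s)=-s$ for $|s|\ge3$.
For $\epsilon>0$ and $D\ge1$, put $x_*=D(w_1+w)$ and
\[
F_0(x)=\epsilon\big(-Px+Dg(z/D)w\big),\qquad F(x)=\Big(1-\chi\Big(\frac{10(x-x_*)}D\Big)\Big)F_0(x)+G(x-x_*).
\]
By scaling, the first term of $F$ has Lipschitz constant $O(\epsilon)$, independently of $D$.
Fix $\epsilon$ so that this constant is at most $\tau$.
For large $D$ the two terms have disjoint supports, so $F$ is $\tau$-Lipschitz.
All large balls are forward invariant and absorbing.
Let $u_0=0$ and $V_0=x_*+U$.

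For large $D$, Lemma~\ref{lem:umbrella}(i) shows that $\wh V_1$ is flat, with mean $x_*$ and $\wh C_1\succeq P$.
Since $\alpha\ge\gamma$, we have $K_1\succeq P/2$, and so $|P\ol v_1|\le D/2+|\xi_1|$.
The analysis of a flat ensemble is flat and has the same height.
The flow of $F_0$ also preserves flatness, and a cycle that uses only $F_0$ gives $|P\ol v_j|\le|P\ol v_{j-1}|+|\xi_j|$.

Let $n_0=\lceil1/\epsilon\rceil$, and take $D\ge\max\{20\sqrt N,8n_0\sqrt m\}$.
By Markov's inequality, $\sum_{j\le n_0}|\xi_j|\le D/4$ with probability at least $1-\gamma/2$.
On this event, induction shows that $V_1,\dots,V_{n_0}$ lie in the cylinder $\{|Px|\le0.8D\}$, which is forward invariant and on which $F=F_0$.
After these $n_0$ predictions, the common height is at least $2D$.
The half-space $\{z\ge2D\}$ is forward invariant, and $F=F_0$ on it.
The ensemble is therefore flat, with height at least $D$, for all $j\ge1$.
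\end{proof}

\subsection{Gaussian initial ensembles}
Theorem~\ref{thm:above} uses an exact collapse of a special ensemble.
If the collapse is only approximate, inflation can amplify the remaining thickness by about $\alpha$ at every step.
We overcome this by letting the filter itself bring the heights exponentially close to those of $U$ before the collapse.

In this subsection we fix $\alpha_1>1$, put $\kappa=(1-\alpha_1^{-2})/2$, and consider $\alpha\ge\alpha_1$.
In the normalized units \eqref{eq:units}, we then have $a\le1-2\kappa$ and $1\le\gamma^2\le1/(2\kappa)$.
Put $R=R_m/\sqrt{2\kappa}$ and $\omega=2\pi/d$.
Let $X_*$ be the deviation of $U$, and let $\zeta=w^*X_*$.
Consider the field
\[
F_0(x)=\epsilon\big(w_1-\omega^{-1}\sin(\omega z)\,w\big).
\]

\begin{lemma}\label{lem:sync}
Let $N$ be so large that $\omega(1+R)/\kappa+2\pi m/N\le1/8$.
For all sufficiently small $\epsilon>0$ there are $M,\delta_0>0$, independent of $\alpha\ge\alpha_1$, with the following property.
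Run the filter in normalized units with the field $F_0$ and with $z(u_0)=0$.
Suppose that $|e_0|\le1$, $|X_0-X_*|\le\delta\le\delta_0$, and $\sum_{i\le j}|\xi_i|\le Rj$ for all $j<T$.
Then, for $1\le j\le T$,
\[
|X_j-X_*|\le M\delta,\qquad|w^*X_j-\zeta|\le M\delta e^{-\epsilon j/8},\qquad\wh C_j\succeq I/2,\qquad K_j\succeq\kappa I,
\]
and
\begin{equation}\label{eq:mean}
|\wh e_j|\le|e_{j-1}|+1,\qquad |e_j|\le(1-\kappa)|e_{j-1}|+1+|\xi_j| .
\end{equation}
\end{lemma}
\begin{proof}
The implied constants in this proof, and the smallness of $\epsilon$, depend only on $m,N,\kappa$.
We consider one cycle, drop the time index, and mark the next analysis by $+$.
Write $X=C^{1/2}Q$ with $QQ^*=I$, and set
\[
q=w^*Q,\qquad\eta=q-\zeta,\qquad\Delta=|C^{1/2}-I|,\qquad W=|\eta|^2+\Delta^2,\qquad t=z(e)-dm/N .
\]
We claim that $W\le\epsilon^2$ implies
\begin{equation}\label{eq:W}
W^+\le(1-\epsilon/2+2\epsilon\omega|t|)\,W .
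\end{equation}

The time-one map of $F_0$ is $x\mapsto x+\epsilon w_1+\epsilon g(z)w$, where $g$ is $d$-periodic, $|g|\le1/\omega$, $g'(z)=-\cos\omega z+O(\epsilon)$ and $g''=O(1)$.
Let $\eta'=w^*X-\zeta$, so that $|\eta'-\eta|\le\Delta$.
The $n$-th height is $t+z(p^{(n)})+\sqrt{N-1}\,\eta'_n$, and $z(p^{(n)})\in\{0,d\}$.
Periodicity and Taylor's formula give $\wh X=X+wb$, where the row vector $b$ satisfies
\[
b=\epsilon g'(t)\eta'+O(\epsilon W)=-\epsilon\cos(\omega t)\,\eta+O(\epsilon\Delta+\epsilon^2\sqrt W).
\]
In particular, $b=O(\epsilon\sqrt W)$.

The analysis does not change the polar factor, so $Q^+=\wh C^{-1/2}\wh X$.
The derivative of $X\mapsto(XX^*)^{-1/2}X$ at $Q$ is $Y\mapsto Y-\frac12(YQ^*+QY^*)Q$.
On the segment from $X$ to $\wh X$, the derivative differs from this by $O(\sqrt W)=O(\epsilon)$.
Hence
\[
\eta^+=\eta+bZ+O(\epsilon^2\sqrt W),\qquad Z=I_N-\tfrac12Q^*Q-\tfrac12q^*q .
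\]
Here $\frac12(I_N-q^*q)\preceq Z\preceq I_N$.
Since $|q|=|\zeta|=1$, we have $\eta q^*=|\eta|^2/2$, and therefore $|\eta|^2/3\le\eta Z\eta^*\le|\eta|^2$.
Using $\cos\omega t\ge1-\omega|t|$, we obtain
\[
|\eta^+|^2\le\big(1-\tfrac23\epsilon+2\epsilon\omega|t|\big)|\eta|^2+O(\epsilon\Delta\sqrt W+\epsilon^2W).
\]
The number $\Delta$ is the distance from $X$ to the set of matrices with orthonormal rows, so the prediction increases it by at most $|b|$.
By \eqref{eq:f}, $\Delta^+\le(1-\kappa)(\Delta+|b|)$, and so
\[
(\Delta^+)^2\le(1-\kappa)\Delta^2+O(\epsilon\Delta\sqrt W+\epsilon^2W).
\]
We add the last two displays and bound the terms $O(\epsilon\Delta\sqrt W)$ by $\kappa\Delta^2/2+O(\epsilon^2W)$.
This gives \eqref{eq:W} for small $\epsilon$.

If $W\le\epsilon^2$, then also $\wh C,C^+\succeq I/2$, $K^+\succeq\kappa I$ and $|\wh e-e|\le\epsilon/\omega\le1$. Thus \eqref{eq:mean} holds for this cycle.
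Since $W_0=O(\delta^2)$, we can choose $\delta_0$ so that $W_0\le\epsilon^2$.
Suppose that $j\le T$ and $W_i\le\epsilon^2$ for all $i<j$.
Summing \eqref{eq:mean} gives $\sum_{i<j}|e_i|\le(1+R)j/\kappa$, and hence $\sum_{i<j}\omega|t_i|\le j/8$.
By \eqref{eq:W}, $W_j\le W_0e^{-\epsilon j/4}$, which closes the induction.
Finally, $|w^*X_j-\zeta|\le2\sqrt{W_j}$, $|X_j-Q_j|=\Delta_j$, and the increments $|Q_{i+1}-Q_i|=O(\epsilon\sqrt{W_i})$ have sum $O(\delta)$.
\end{proof}

\begin{thm}\label{thm:gauss}
Let $\tau>\theta_m$, $\alpha_1>1$ and $\kappa=(1-\alpha_1^{-2})/2$.
For every sufficiently large $N$ there are $c,\Lambda>0$, depending only on $m,\tau,\alpha_1,N$, with the following property.
Whenever
\[
\rho/\gamma\ge\Lambda\qquad\text{and}\qquad\alpha_1\le\alpha\le\exp\sqrt{\rho/\gamma},
\]
there are a smooth field $F$ supported in $B(\rho)$, a state $u_0\in B(\rho)$ and a time $J\ge c\rho/\gamma$ such that the ETKF with independent initial members $v_0^{(n)}\sim\mathcal N(u_0,\gamma^2I)$ satisfies
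\[
\Prob\big(\wh C_1\succeq\kappa\gamma^2I,\ \text{ all members of }V_0,\dots,V_J\text{ lie in }B(\rho),\ \text{ and }|e_J|\ge\rho/60\big)\ge c .
\]
\end{thm}

For comparison, if $\tau<\theta_m$ and $\alpha\ge\alpha_0$, this probability is $O(\gamma^2/\rho^2)$ for every $F$ and $J$.
This follows from Theorem~\ref{thm:below} by conditioning on the first event.

\begin{proof}
We use normalized units, so that $\rho\ge\Lambda$ and $\log\alpha\le\sqrt\rho$.
Take $N$ as in Lemma~\ref{lem:sync} and with $\tau_N<\tau$.
We choose $r,\epsilon,\delta$ small and then $D,\Lambda$ large, in this order and independently of $\alpha$.
Implied constants do not depend on $\alpha$, $D$ or $\rho$.

\emph{Step 1: the field.}
For a deviation $X$, let $s(X)$ be the smallest singular value of the matrix formed by its first $m-1$ rows.
Take $G$ and $r$ from Lemma~\ref{lem:umbrella}.
By part (i) of that lemma and continuity, we can decrease $r$ so that the following holds: if $|v^{(n)}-p^{(n)}|\le r$ for all $n$, then the image of $V$ has its mean in $B(1)$ and has $s\ge0.9$.

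Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,0]$, $0\le\varphi'\le1$ and $\varphi(t)\ge t-1$.
Put $x_*=2Dw_1+4Dw$ and
\begin{align*}
F_1(x)&=F_0(x)+\epsilon\,\varphi\big(z-2D-\varphi(-x_1)\big)\,w,\\
F(x)&=\chi\Big(\frac x\rho\Big)\Big(1-\chi\Big(\frac{4(x-x_*)}{\kappa D}\Big)\Big)F_1(x)+G(x-x_*).
\end{align*}
The field $F_1$ is $3\epsilon$-Lipschitz, and $|F_1(x)|\le\epsilon+3\epsilon|x|$.
The Lipschitz constant of the first term of $F$ is therefore at most $\epsilon/\kappa$ times a constant depending only on $\chi$.
Fix $\epsilon\le\min\{1,\tau/3\}$ so that this is at most $\tau$ and Lemma~\ref{lem:sync} applies.
Fix $\delta\le\delta_0$ with $4\sqrt NM\delta\le r$.
For large $D$ the two terms of $F$ have disjoint supports, so $F$ is $\tau$-Lipschitz.
Define
\[
T=\lfloor\rho/4\rfloor,\qquad J=T+1+\Big\lfloor\frac1\epsilon\log\frac\rho{20D}\Big\rfloor,\qquad u_0=(D-\epsilon T)w_1 .
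\]
Then $u_j=(D+\epsilon(j-T))w_1$ for $j\le J$.

\emph{Step 2: preparation.}
Consider the event
\begin{equation}\label{eq:event}
\begin{gathered}
|e_0|\le1,\qquad|X_0-X_*|\le\delta,\qquad\sum_{i\le j}|\xi_i|\le Rj\quad(j<T),\\
|\xi_j|^2\le D+|T-j|\quad(j\ne T).
\end{gathered}
\end{equation}
It does not involve $\xi_T$.
The conditions on $V_0$ have probability bounded below, because $\gamma$ ranges over a compact interval.
By \eqref{eq:lln} and a union bound, the conditions on the noise have probability at least $1/2$ for large $D$.
We work on this event from now on.

First run the filter with $F_0$.
By \eqref{eq:mean}, $|e_j|=O(\sqrt{D+T-j})$ for $j<T$.
For large $D$, the prediction trajectories that start from $V_j$ thus stay within $(D+\epsilon(T-j))/4$ of $u_j$.
They satisfy $z+x_1\le3D/2$, $x_1\le5D/4$ and $|x|\le\rho/2$, and $F=F_0$ at all such points.
Hence the filters for $F$ and $F_0$ agree up to time $T$, and Lemma~\ref{lem:sync} applies.

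\emph{Step 3: collapse.}
We have $\kappa I\preceq K_T\preceq I$ and $|\wh e_T|\le D$.
Let $\ol p$ be the mean of $U$.
By \eqref{eq:basic}, the set of $\xi_T$ for which
\begin{equation}\label{eq:lucky}
|\ol v_T-x_*-\ol p|\le r/2
\end{equation}
contains a ball of radius $r/2$ whose center has norm $O(D)$.
So \eqref{eq:event} and \eqref{eq:lucky} hold together with probability at least some $c>0$ independent of $\alpha$ and $\rho$.
We assume both.

The members of $V_T-x_*$ are then within $3r/4$ of those of $U$.
After changing their heights by at most $\sqrt NM\delta e^{-\epsilon T/8}\le r/4$, they satisfy the hypothesis of Lemma~\ref{lem:umbrella}(ii).
Since $\Psi$ is Lipschitz, we conclude that
\begin{equation}\label{eq:thin}
|w^*\wh X_{T+1}|=O(e^{-\epsilon T/8}),\qquad s(\wh X_{T+1})\ge0.9,\qquad|\ol{\wh v}_{T+1}-x_*|\le1 .
\end{equation}

\emph{Step 4: escape.}
On the set
\[
\mathcal D=\{x\in B(\rho/2):\ x_1\ge0,\ z\ge2D,\ |x-x_*|\ge\kappa D/4\}
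\]
we have $F(x)=\epsilon w_1+g(z)w$, where $g$ is $\tau$-Lipschitz and $g(z)=\epsilon(z-2D)+O(1)$.
Let $T<j\le J$, and suppose that the prediction trajectories from $V_{T+1},\dots,V_{j-1}$ stay in $\mathcal D$.
These predictions leave $Pe$ and $PX$ unchanged, and they multiply $|w^*X|$ by at most $e^\tau$.
By \eqref{eq:right}, an analysis multiplies $|w^*X|$ by at most $\alpha$.
Since $J-T=O(\log\rho)$, \eqref{eq:thin} gives, for $T<i\le j$ and large $\Lambda$,
\[
|w^*X_i|\le\exp\big(O(\sqrt\rho\log\rho)-\epsilon T/8\big)\le\rho^{-3}.
\]

The $(m-1)$-th singular value of any $X$ lies between $s(X)$ and $s(X)+|w^*X|$.
By \eqref{eq:f}, $s(X_i)\ge\min\{s(\wh X_i),1\}-\rho^{-3}$, and hence $s(X_i)\ge0.8$ for $T<i\le j$.
As $K_i=(1-a)X_iX_i^*$, it follows that $PK_iP\succeq\kappa P$ and $|K_iw|\le\rho^{-3}$.
Also $|\wh e_i|+|\xi_i|\le3\rho$, so \eqref{eq:basic} gives
\[
|Pe_i|\le(1-\kappa)|P\wh e_i|+1+|\xi_i|,\qquad|z(e_i)-z(\wh e_i)|\le1 .
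\]
A prediction in $\mathcal D$ gives $z(\wh e_{i+1})-2D=e^\epsilon(z(e_i)-2D)+O(1)$.
Starting from $|\wh e_{T+1}-Dw_1-4Dw|\le2$, we obtain
\begin{equation}\label{eq:escape}
|Pe_j|\le(1-\kappa)D+O\big(\sqrt{D+j-T}\big),\qquad z(e_j)-2D=\big(2D+O(1)\big)e^{\epsilon(j-T-1)} .
\end{equation}

Suppose that $j<J$, and follow the field $\epsilon w_1+g(z)w$ from $V_j$ for unit time.
For large $D$ and $\Lambda$, \eqref{eq:escape} shows that the trajectories have $x_1\ge0$ and $2D\le z\le\rho/4$, and that they lie in $B(\rho/2)$.
If $j-T\le1+2/\epsilon$, they also have $x_1\le2D-\kappa D/2$.
Otherwise they have $z\ge5D$.
In both cases they stay in $\mathcal D$, which closes the induction.

Thus \eqref{eq:escape} holds at $j=J$, and $|e_J|\ge De^{\epsilon(J-T-1)}\ge\rho/(20e)\ge\rho/60$.
All members have remained in $B(\rho)$.
Since $J\ge\rho/4\ge\rho/(4\gamma)$, the proof is complete.
\end{proof}

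\subsection{The frequency of failure and the size of the inflation}
In the last proof, a short failure was preceded by a long preparation.
A volume estimate shows that failures must be rare when $\alpha$ and $N$ are large.
We call the step $j$ \emph{inaccurate} if $|e_j|>|\xi_j|+\gamma\sqrt m$, and we put
\[
\mathfrak f=\limsup_{J\to\infty}\frac1J\,\#\{1\le j\le J:\ j\text{ is inaccurate}\}.
\]

\begin{lemma}\label{lem:jac}
Let $\gamma=1$.
For a fixed observation, the analysis map $\wh V\mapsto V$ on $\R^{mN}$ is smooth and injective, and the absolute value of its Jacobian determinant is $\alpha^{-m(m+3)}(\det A)^{N+m+2}$.
\end{lemma}
\begin{proof}
We have $A=(\alpha^{-2}I+\wh C)^{-1/2}$ and $I-C=I-K=\alpha^{-2}A^2$.
Hence $X$ determines $A$ and $\wh X$, and then $\ol v$ determines $\ol{\wh v}$.
In the coordinates $(\ol v,X)$ the derivative is block triangular.
The mean contributes $\det(I-K)=\alpha^{-2m}(\det A)^2$.

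Identify the deviations isometrically with $\R^{m\times(N-1)}$, and write a deviation of full rank as $X=C^{1/2}Q$.
We use two standard facts \cite[Section~2.1]{Muirhead}.
Lebesgue measure is a constant multiple of $(\det C)^{(N-m-2)/2}\,dC\,dQ$, where $dQ$ is the invariant measure on the matrices with orthonormal rows.
The inversion $S\mapsto S^{-1}$ of positive definite symmetric matrices has Jacobian $(\det S)^{-(m+1)}$.

The analysis fixes $Q$ and maps $\wh C$ to $C=I-\alpha^{-2}(\alpha^{-2}I+\wh C)^{-1}$, with $\det C=(\det A)^2\det\wh C$.
The deviation therefore contributes $(\det A)^{N-m-2}\cdot\alpha^{-m(m+1)}(\det A)^{2(m+1)}$.
Multiplying the two contributions proves the formula at full rank, and it extends by continuity.
\end{proof}

\begin{thm}\label{thm:density}
Let $\tau>0$ be arbitrary and $\alpha\ge\sqrt m$.
If $V_0$ has a density on $\R^{mN}$, then almost surely
\[
\mathfrak f\le\frac{2m\tau+2}{\log\alpha}+\frac{m(m+3)}N .
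\]
\end{thm}
\begin{proof}
Rescale so that $\gamma=1$.
Fix a noise sequence with $J^{-1}\sum_{j\le J}|\xi_j|\to\E|\xi_1|\le\sqrt m$.
By Fubini's theorem, it suffices to prove the bound for Lebesgue-almost every $V_0$.

The prediction map on $\R^{mN}$ and its inverse are $e^\tau$-Lipschitz, so its Jacobian is at least $e^{-mN\tau}$ almost everywhere.
The map $\Phi_J:V_0\mapsto V_J$ is thus a composition of injective, locally bi-Lipschitz maps.
By Lemma~\ref{lem:jac}, almost everywhere,
\[
\Jac\Phi_J\ge\prod_{j\le J}e^{-mN\tau}\alpha^{-m(m+3)}(\det A_j)^{N+m+2}.
\]
Let $\mathcal B\subset\R^{mN}$ be a ball.
For $V_0\in\mathcal B$, \eqref{eq:basic} and Lemma~\ref{lem:pred} give $|X_J|\le\sqrt m$ and $|e_J|=O(Je^{\tau J})$.
By the change of variables formula, $\int_{\mathcal B}\Jac\Phi_J=O(J^me^{m\tau J})$.
Hence $\sum_JJ^{-m-2}e^{-m\tau J}\Jac\Phi_J$ is finite almost everywhere, and at such points
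\begin{equation}\label{eq:det}
\limsup_{J\to\infty}\frac1J\sum_{j\le J}\log\det A_j\le\frac{m(N+1)\tau+m(m+3)\log\alpha}{N+m+2}\le m\tau+\frac{m(m+3)}N\log\alpha .
\end{equation}

For $j\ge2$ we have $\Tr\wh C_j\le me^{2\tau}$, and so $\|A_j\|^2\ge e^{-2\tau}/2$.
We apply the arithmetic--geometric mean inequality to the $m-1$ largest eigenvalues of $A_j^{-2}$ and use $\alpha^{-2}\le1/(m-1)$. This gives
\begin{equation}\label{eq:amgm}
\det A_j\ge\|A_j\|\Big(\alpha^{-2}+\frac{me^{2\tau}}{m-1}\Big)^{-(m-1)/2}\ge\|A_j\|\,e^{-(m-1)\tau-1}.
\end{equation}

Put $r_j=|(I-K_j)\wh e_j|/\sqrt m$.
Then $|e_j|\le\sqrt m\,r_j+|\xi_j|$, so $r_j>1$ at every inaccurate step.
By Lemma~\ref{lem:pred}, for $j\ge2$,
\[
r_j\le\alpha^{-2}\|A_j\|^2e^\tau\big(r_{j-1}+1+|\xi_{j-1}|/\sqrt m\big).
\]
Define
\[
L_j=\log\max\{r_j,1\},\qquad b_j=2\log\|A_j\|+2\tau+\log\big(2+|\xi_{j-1}|/\sqrt m\big)\ge0 .
\]
If $r_j>1$, then $L_j-L_{j-1}\le b_j-2\log\alpha$.
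If $r_j\le1$, then $L_j-L_{j-1}\le0\le b_j$.
We sum over $j$ and use $L_J\ge0$, \eqref{eq:det}, \eqref{eq:amgm} and the concavity of the logarithm. The result is
\[
2\mathfrak f\log\alpha\le2\Big((2m-1)\tau+1+\frac{m(m+3)}N\log\alpha\Big)+2\tau+\log3,
\]
which implies the claim.
\end{proof}

This bound is informative only if $\alpha$ is exponentially large in $m$.
The last theorem shows that this cannot be avoided for $\tau\ge5$.
Its field permutes the coordinate directions cyclically, so that a perturbation of a flat ensemble is inflated only once in every $m$ steps.

\begin{thm}\label{thm:trap}
Let $\tau\ge5$ and $1\le\alpha<e^{m(\tau-4)}$, and let $N$ be sufficiently large in terms of $m,\tau,\alpha$.
For all $\gamma,H>0$ there are a smooth field $F$, an equilibrium $u_0$, and a nonempty open set of initial ensembles, each of which satisfies
\[
\Prob\big(|e_j|\ge H\text{ for all }j\ge0\big)\ge3/4 .
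\]
\end{thm}
\begin{proof}
We work on the event in \eqref{eq:lln}.
Suppose first that $\alpha<e^\tau$.
Take a smooth $\tau$-Lipschitz field that equals $-\tau x$ on $B(1)$ and has a zero $u_0$ with $|u_0|\ge H+1$.
While the members stay in $B(1)$, we have $|X_j|\le(\alpha e^{-\tau})^j|X_0|$ and $\|K_j\|\le\gamma^{-2}|X_j|^2$.
Since $|\xi_j|=O(j)$, the total displacement of the mean by the analysis steps is $O(|X_0|^2)$.
Every ensemble that starts close enough to $0$ therefore stays in $B(1)$.

From now on, let $\alpha\ge e^\tau$ and use normalized units, in which $\gamma^2\le2$.

\emph{Step 1: the field.}
Put $b=\tau-4\ge1$ and, in this proof, $\ell=\sqrt{(N-1)/2}$.
Let $\mathcal G=\ell\mathbb Z^{m-1}\times\{0\}$.
Choose $\Sigma\in SO(m)$ with $\Sigma w_i=\pm w_{i+1}$, indices modulo $m$.
Write $\Sigma=e^\Omega$, where $\Omega$ is skew-symmetric and $\|\Omega\|\le\pi$.

Let $\sigma:\R^m\to\R^m$ act coordinatewise by smooth $1$-Lipschitz functions.
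The first $m-1$ of them are $\ell$-periodic and equal the identity on $[-\ell/5,\ell/5]$.
The last equals the identity on $[-\ell,\ell]$ and vanishes at $H+4\ell$.
Fix a smooth $\nu:[0,\infty)\to[0,1]$ with $|t\nu'(t)|\le1/4$ that equals $1$ on some interval $[0,r_0]$, $r_0>0$, and vanishes on $[1/5,\infty)$.
Define
\[
F(x)=-b\,\sigma(x)+\sum_{p\in\mathcal G}\nu(|x-p|/\ell)\,\Omega(x-p),\qquad u_0=(H+4\ell)w .
\]
Then $\|DF\|\le b+5\pi/4\le\tau$ and $F(u_0)=0$.
The map $\Psi$ commutes with translations by $\mathcal G$, and
\begin{equation}\label{eq:psi}
\begin{gathered}
\Psi(x)=e^{-b}\Sigma x\quad\text{if }|x|\le r_0\ell,\\
|\Psi(z(x)w)|=e^{-b}|z(x)|\quad\text{and}\quad|z(\Psi(x))|\le\ell/2\quad\text{if }|z(x)|\le\ell .
\end{gathered}
\end{equation}
For the second line, note that $x^*F(x)=-b|x|^2$ on $B(\ell/5)$. Moreover, where $\ell/5\le|z|\le\ell$, we have $\dot z=-bz$ and $F$ is tangent to the vertical axis.

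\emph{Step 2: linearization.}
Place $2(m-1)$ members at the points $\pm\ell w_i$, $i<m$, and the others at $0$.
The deviation $X_\circ$ of this ensemble satisfies $X_\circ X_\circ^*=P$, so the analysis fixes it, with $A_\circ=P+\alpha ww^*$.
Let $\mathcal L$ be the derivative of $\wh X\mapsto X$ at $X_\circ$, and let $\Pi=X_\circ^*X_\circ$, an orthogonal projection.

If $Y\Pi=0$, then $Y$ does not change the covariance to first order, and $\mathcal LY=A_\circ Y$.
The space $\{Y:Y=Y\Pi\}$ is the orthogonal sum of $\{ZX_\circ:Z^*=-Z\}$ and $\{ZX_\circ:Z=Z^*=PZP\}$.
On the first summand $\mathcal L$ is the identity, because the analysis fixes all rotations of $X_\circ$.
On the second it is multiplication by $f'(1)=a$.

Since $(e^{-b}A_\circ\Sigma)^m=\pm\alpha e^{-bm}I$ and $\alpha<e^{bm}$, there is an invertible $E$, independent of $N$, with $\|e^{-b}EA_\circ\Sigma E^{-1}\|<1$.
Define $|Y|_\circ^2=|Y\Pi|^2+|EY(I_N-\Pi)|^2$.
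In this norm, $Y\mapsto\mathcal L(e^{-b}\Sigma Y)$ is a strict contraction, and $Y\mapsto\mathcal L(D\Psi(x)Y)$ is bounded uniformly in $x$.
Both bounds are independent of $N$ and $H$.

Let $Y_j=X_j-X_\circ$.
By periodicity, $\wh X_{j+1}=X_\circ+D\Psi(\ol v_j)Y_j+O(|Y_j|^2)$, uniformly for $|z(\ol v_j)|\le\ell$.
Here and below, the $O$-terms and the required smallness of $Y_j$ may depend on $N$ and $H$.
We distinguish the cases $|\ol v_j|<r_0\ell$ and $|\ol v_j|\ge r_0\ell$.
This gives $c,M>0$, independent of $N$ and $H$, such that for small $Y_j$,
\begin{equation}\label{eq:Y}
|Y_{j+1}|_\circ\le\exp\big(-2c+M|\ol v_j|/\ell\big)|Y_j|_\circ .
\end{equation}

\emph{Step 3: induction.}
Write $\mu_j=\ol{\wh v}_j$, and define $\varepsilon_j$ by
\[
\ol v_j=z(\mu_j)w+aP\mu_j+(1-a)P\xi_j+\varepsilon_j .
\]
Since $K_j=(1-a)P+O(|Y_j|)$ and $Pu_0=0$, we have $|\varepsilon_j|=O\big(|Y_j|(1+|\mu_j|+|\xi_j|)\big)$.
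Take $\ell\ge4$, and consider the open set $\{|\ol v_0|<1,\ |Y_0|_\circ<\delta\}$.
We claim that, for small $\delta$,
\begin{equation}\label{eq:ind}
|Y_i|_\circ\le\delta e^{-ci},\qquad|z(\ol v_i)|\le\ell,\qquad|\varepsilon_i|\le1
\end{equation}
for all $i\ge0$, where $\varepsilon_0=0$.

Suppose that this holds for $i\le j$.
For these $i$ we have $|\mu_{i+1}-\Psi(\ol v_i)|\le1$, so $|z(\mu_{i+1})|\le\ell/2+1$ by \eqref{eq:psi}.
Moreover $|\mu_1|\le e^\tau+1$, and for $1\le i\le j$,
\[
|\mu_{i+1}|\le(e^{-b}+ae^\tau)|\mu_i|+e^\tau(|\xi_i|+2)\le\tfrac12|\mu_i|+e^\tau(|\xi_i|+2).
\]
Summing gives $\sum_{i\le j+1}|\mu_i|+\sum_{i\le j}|\ol v_i|\le M'(j+1)$, where $M'$ depends only on $m$ and $\tau$.
Take $N$ so large that $\ell\ge MM'/c$.
Then \eqref{eq:Y} gives $|Y_{j+1}|_\circ\le\delta e^{-c(j+1)}$.
Consequently $|\varepsilon_{j+1}|=O(\delta(j+1)e^{-c(j+1)})\le1$, for a choice of $\delta$ independent of $j$, and $|z(\ol v_{j+1})|\le\ell/2+2\le\ell$.
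This proves \eqref{eq:ind}, and hence $|e_j|\ge H$ for all $j$.
\end{proof}

\begin{corollary}\label{cor}
Let $\tau\ge5$.
Call $\alpha$ \emph{sufficient} if, for all large $N$, we have $\mathfrak f\le1/2$ almost surely for all $F$, $u_0$, $\gamma$ and all initial ensembles with a density.
Then every $\alpha\ge e^{5m\tau}$ is sufficient, and no $\alpha<e^{m(\tau-4)}$ is sufficient.
\end{corollary}
\begin{proof}
If $\alpha\ge e^{5m\tau}$, the first term in Theorem~\ref{thm:density} is at most $0.44$.
If $\alpha<e^{m(\tau-4)}$, choose $H$ with $\Prob(|\xi_1|+\gamma\sqrt m<H)>1/2$, and take a density supported in the open set of Theorem~\ref{thm:trap}.
By the law of large numbers, $\mathfrak f>1/2$ with probability at least $3/4$.
\end{proof}

\section{Summary and discussion}\label{sec:discussion}
We have studied the fully observed ETKF with multiplicative inflation, started so that the first prediction covariance is at least of order $\gamma^2$.
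A uniform $O(\gamma^2)$ error bound, valid for all $\beta$-Lipschitz fields and all ensemble sizes $N>m$, exists when $\beta h<\arcsin(1/\sqrt m)$.
It does not exist when $\beta h>\arcsin(1/\sqrt m)$, and Gaussian initial ensembles do not restore it.
Any extension of the uniform bound of \cite{TS} to longer observation intervals must therefore use more about the field than its Lipschitz constant and an invariant ball.
Beyond the threshold, accuracy at most steps can still be guaranteed for large ensembles with a density.
For $\beta h\ge5$, this guarantee costs an inflation $\exp(\Theta(m\beta h))$.

These are worst-case statements, and we make no claim of failure for the Lorenz or Navier--Stokes equations.
Theorem~\ref{thm:above} uses one fixed field but a special initial ensemble.
The fields of Theorems~\ref{thm:gauss} and~\ref{thm:trap} depend on $\alpha$ and $\gamma$, and their periodic parts have a period proportional to $\gamma$.
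Theorem~\ref{thm:gauss} concerns one late time, and its probability $c$ is small.
The periodic field of Theorem~\ref{thm:trap} has no absorbing ball.

Three questions remain open.
We have not treated the endpoint $\beta h=\theta_m$.
For a fixed $N$, Theorems~\ref{thm:below} and~\ref{thm:above} locate the threshold only between $\theta_m$ and $\tau_N$.
Finally, we do not know whether the term $m(m+3)/N$ in Theorem~\ref{thm:density} is needed.

\appendix
\section{Smooth extension of Lipschitz fields}
Kirszbraun's theorem \cite[2.10.43]{Federer} states that a Lipschitz map from a subset of $\R^m$ to $\R^m$ extends to all of $\R^m$ with the same Lipschitz constant.
We use the following smooth version.

\begin{lemma}\label{lem:ext}
Let $S\subset\R^m$ be compact, and let $G_0$ be a smooth vector field near $S$.
Suppose that $G_0|_S$ is $L$-Lipschitz and that $\|DG_0\|\le L$ on $S$.
For every $L'>L$, there is a smooth, compactly supported, $L'$-Lipschitz field that equals $G_0$ near $S$.
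\end{lemma}
\begin{proof}
Fix $L_1\in(L,L')$, and let $S_\delta$ be the closed $\delta$-neighborhood of $S$.
Choose $\delta_0$ with $\|DG_0\|\le L_1$ on $S_{2\delta_0}$.
Let $x,y\in S_\delta$ with $\delta\le\delta_0$.
If $|x-y|\le\delta_0$, then $|G_0(x)-G_0(y)|\le L_1|x-y|$ by the mean value inequality.
Otherwise
\[
|G_0(x)-G_0(y)|\le L(|x-y|+2\delta)+2L_1\delta\le L_1|x-y|
\]
for small $\delta$.
Thus $G_0$ is $L_1$-Lipschitz on $S_\delta$, and it remains so if we also define it to be $0$ outside a sufficiently large ball.

Let $G_1$ be a Kirszbraun extension of this map, and let $G_2$ be a mollification of $G_1$ at scale $\epsilon$.
Take a smooth function $\eta$ with values in $[0,1]$ that equals $1$ near $S$ and is supported in the interior of $S_\delta$.
The field $G=\eta G_1+(1-\eta)G_2$ is smooth, has compact support, and equals $G_0$ near $S$.
Finally, $\|DG\|\le L_1+L_1\epsilon\sup|\nabla\eta|\le L'$ for small $\epsilon$.
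\end{proof}

\end{document}
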